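# Tangential Drift of Local Averages: Rigidity at a Single Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point observed near a manifold is often denoised by averaging the noisy samples in a ball around it. In the quadratic model of Kaslovsky and Meyer, the expected average moves only in directions normal to the manifold. We determine the compact manifolds on which this remains true, in every dimension and codimension. Fix one radius and one positive level of Gaussian noise. If the tangential drift vanishes for an open set of centers, however small, then the sampling is uniform and the whole manifold has constant principal curvatures. It is therefore an isoparametric submanifold or a focal manifold of one. Conversely, such data have no drift at any radius or noise level. The same class arises if, at one radius, the local covariance about every nearby center leaves the tangent space invariant. Outside this class, no fixed radius makes local PCA consistent at all noisy centers.

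*Keywords:* manifold-valued data, center of mass, mean shift, tangent space, Gaussian noise, isoparametric submanifold.

## 1. Introduction and Overview of the Main Results

### 1.1 The Center of Mass About a Noisy Point: Motivation and Goals

Local methods for manifold-valued data start from a point $y$ that lies off the manifold $\mathcal M$. Their targets are the nearest clean point $x_0\in\mathcal M$ and the tangent space there.

Kaslovsky and Meyer [11] recover $x_0$ by following the center of mass of the samples in a growing ball about $y$. In their analysis, this trajectory keeps the tangential coordinates of $x_0$, up to sampling error. Their bound for local principal component analysis (PCA) has a similar feature: at a fixed admissible radius, it tends to zero as the number of samples grows.

Both features come from a symmetry. The model of [11] is a uniformly sampled quadratic graph, which is invariant under reflection in the normal space at $x_0$. A user, however, may choose $y$ anywhere along the data. We therefore ask:

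*On which manifolds does the center of mass about a noisy point stay in the normal space of its clean origin?*

Reflection symmetry at every point is sufficient, and leads to the symmetric submanifolds of Ferus [7]. We show that the full answer is a larger class, some of whose members are not even homogeneous.

Existing analyses of local averaging and local PCA give error bounds or expansions at small scales [15, 19, 20, 22]. The following are closest to our question.

- Li and Yao [14] show that, for uniform sampling and small noise $\sigma$, a local average of radius comparable to $\sigma$ has tangential error $O(\sigma^3)$ at centers within $O(\sigma)$ of $\mathcal M$.
- Chen, Li and Yao [4] recover the tangent space from the Hessian of the noisy log-density with error $O(\sigma^2)$.
- Levada [13] expresses the leading tilt of the local covariance through the normal derivative of the mean curvature.

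These results do not determine when the error is exactly zero.

Related rigidity theorems concern stationary isothermic surfaces [17], domains with constant heat flow [18], and uniformly distributed measures [12]. Their hypotheses involve a continuum of times or radii. Ours involves one radius and one noise level, neither of which needs to be small, and lets the center vary instead.

### 1.2 Overview of the Results

A submanifold has *constant principal curvatures* if the eigenvalues of its shape operator do not change when the normal direction is parallel transported.

**Informal Main Result.** *For any one radius and any one positive noise level,*

$$
\begin{aligned}
&\text{the center of mass has no tangential drift}\\
\iff{}&\text{the local covariance has no tangent–normal block}\\
\iff{}&\text{the sampling is uniform and the principal curvatures are constant.}
\end{aligned}
$$

The last condition mentions neither the radius nor the noise. Tuning the scale can therefore reduce these systematic errors, but cannot make either of them vanish identically.

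The proof has two main ingredients. First, absence of drift says that the gradient of a certain analytic function is tangent to the affine normal spaces of $\mathcal M$. We show that this property passes from a function to its Laplacian, which carries information from one scale to all scales. Second, the covariance condition is nonlinear because PCA centers the data. In codimension at least two, we reduce it to a linear condition by continuing around a complex zero of a smoothed density. Hypersurfaces need a separate geometric argument.

Section 2 sets up the model, and Section 3 states the results. Section 4 gives examples and shows that the hypotheses are needed. Section 5 discusses consequences. The technical proofs are in the appendices.

## 2. Mathematical Preliminaries

### 2.1 Geometric Data Model

Let $\mathcal M\subset\mathbb R^D$ be a compact, connected, embedded $C^\infty$ submanifold without boundary, of dimension $1\le d<D$. Write $T_x$ and $N_x$ for its tangent and normal spaces at $x$, and $P_x$ for the orthogonal projector onto $T_x$. Let $\mathcal T$ be the open tube about $\mathcal M$ whose radius is the reach, and let $\pi:\mathcal T\to\mathcal M$ be the nearest-point map.

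A clean point $X$ has law $\mu=p\,d\mathrm{vol}$, where $p$ is continuous and positive on $\mathcal M$. We observe $Y=X+e$, where $e\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. With $G_t$ the density of $\mathcal N(0,tI)$, the density of $Y$ is $u=G_{\sigma^2}*\mu$.

The center of mass and covariance at center $y$ and radius $R$ are

$$
m_R(y)=\mathbb E\big[Y\,\big|\,|Y-y|\le R\big],\qquad C_R(y)=\operatorname{Cov}\big(Y\,\big|\,|Y-y|\le R\big).
$$

The *tangential drift* at $y\in\mathcal T$ is $P_{\pi(y)}\big(m_R(y)-\pi(y)\big)$.

Define

$$
\psi_0(w)=\mathbf 1_{|w|\le R},\qquad \psi_1(w)=\tfrac12(R^2-|w|^2)_+,\qquad \psi_2(w)=\tfrac18(R^2-|w|^2)_+^2,
$$

and let $U_j=\psi_j*u$. For $\sigma>0$, the functions $u$ and $U_j$ are positive on $\mathbb R^D$ and extend to entire functions on $\mathbb C^D$. Since $\nabla\psi_1=-w\psi_0$ and $\nabla^2\psi_2=ww^T\psi_0-\psi_1I$, we have

$$
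m_R(y)=y+\frac{\nabla U_1}{U_0},\qquad C_R(y)=\frac{\nabla^2U_2+U_1I}{U_0}-\frac{\nabla U_1\nabla U_1^T}{U_0^2}.\tag{1}
$$

We also use Tweedie's formula,

$$
\mathbb E[X\mid Y=y]=y+\sigma^2\,\nabla u(y)/u(y).\tag{2}
$$

### 2.2 Parallel Curves and Constant Principal Curvatures

For $\xi\in N_x$, let $A_\xi:T_x\to T_x$ be the shape operator. A normal field $\xi(s)$ along a curve $x(s)$ in $\mathcal M$ is *parallel* if $\xi'=-A_\xi x'$. The manifold has *constant principal curvatures* if the eigenvalues of $A_{\xi(s)}$ are independent of $s$ for every such field. It is *isoparametric* if, in addition, its normal bundle is flat.

When $\xi$ is parallel, we call $y(s)=x(s)+\xi(s)$ a *parallel curve*. No bound is placed on $|\xi|$. Given an open set $\mathcal M'\subset\mathcal M$, a function on $\mathbb R^D$ is *basic over $\mathcal M'$* if it is constant on every parallel curve with $x(s)\in\mathcal M'$. When $\mathcal M'=\mathcal M$, we simply say *basic*.

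**Lemma 1.** *A $C^1$ function $f$ is basic over $\mathcal M'$ if and only if $\nabla f(x+\xi)\in N_x$ for all $x\in\mathcal M'$ and $\xi\in N_x$.*

*Proof.* A parallel curve has velocity $(I-A_\xi)x'\in T_x$, which gives sufficiency. These velocities fill $T_x$ whenever $I-A_\xi$ is invertible. Such $\xi$ are dense in $N_x$, which gives necessity. ∎

We use the following structure theorem; see also [2].

**Theorem 1** (Heintze, Olmos & Thorbergsson [10]; Terng [21]). *Suppose $\mathcal M$ has constant principal curvatures. Then there are a compact isoparametric submanifold $\mathcal L\subset\mathbb R^D$ and a parallel normal field $\eta_0$ on $\mathcal L$ such that $q\mapsto q+\eta_0(q)$ is a submersion of $\mathcal L$ onto $\mathcal M$. Every normal vector of $\mathcal L$ extends to a global parallel normal field $\eta$. The sets $\{q+\eta(q):q\in\mathcal L\}$ are exactly the nonempty level sets of a proper polynomial map $F$ defined on $\mathbb R^D$.*

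## 3. Main Results

### 3.1 Rigidity at a Single Scale

**Theorem 2 (Main Result).** *Fix $\sigma>0$ and $R>0$. The following are equivalent.*

1. *The density $p$ is constant and $\mathcal M$ has constant principal curvatures.*
2. *$P_{\pi(y)}\big(m_R(y)-\pi(y)\big)=0$ on some nonempty open subset of $\mathcal T$.*
3. *$P_{\pi(y)}\big(\mathbb E[X\mid Y=y]-\pi(y)\big)=0$ on some nonempty open subset of $\mathcal T$.*
4. *$C_R(y)$ commutes with $P_{\pi(y)}$ for all $y$ in some neighborhood of $\mathcal M$.*

*When they hold, the following is true for every positive noise level and radius, every $x\in\mathcal M$, and every $y\in x+N_x$. Both $m_R(y)$ and $\mathbb E[X\mid Y=y]$ lie in $x+N_x$, and $C_R(y)$ commutes with $P_x$.*

*Proof.* Assume Condition 1. By Proposition C, the functions $u$, $U_1$ and $U_2$ are basic. Their gradients therefore lie in $N_x$ throughout $x+N_x$. Differentiating along $N_x$ shows that $\nabla^2U_2$ maps $N_x$ into itself. Formulas (1) and (2) give the final assertion, and hence Conditions 2–4.

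Assume Condition 2 on an open set $O$. For $x\in\pi(O)$, the analytic map $\xi\mapsto P_x\nabla U_1(x+\xi)$ vanishes on an open subset of $N_x$, and so on all of $N_x$. Thus $U_1$ is basic over the open set $\pi(O)$, and Proposition B gives Condition 1. The same argument applied to $u$ shows that Condition 3 implies Condition 1.

Finally, assume Condition 4. If $D-d\ge2$, Proposition D shows that $U_2$ is basic over a nonempty open set, and Proposition B applies. If $D-d=1$, Proposition E gives Condition 1 directly. ∎

**Remark 1.** In Condition 2, the ball may be replaced by any bounded, compactly supported radial weight $k(|w|)\ge0$ with positive integral. One takes $\psi_1(w)=\int_{|w|}^\infty r\,k(r)\,dr$. A Gaussian weight of variance $h^2$ reduces to Condition 3 with $\sigma^2+h^2$ in place of $\sigma^2$.

### 3.2 Consequences for Finite Samples

Take $n$ independent copies of $Y$ and a fixed center $y\in\mathcal T$. Put $x_0=\pi(y)$ and $P=P_{x_0}$. Let $N$ be the number of samples within distance $R$ of $y$, and let $\overline Y$ and $\widehat C$ be their mean and empirical covariance. Let $\widehat P$ project onto the span of $d$ leading eigenvectors of $\widehat C$.

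**Corollary 1.**

(a) *Suppose Condition 1 fails, and fix any $\sigma,R>0$. For an open dense set of centers in $\mathcal T$, the vector $P(\overline Y-x_0)$ converges almost surely to a nonzero limit. Every neighborhood of $\mathcal M$ contains a nonempty open set of centers at each of which*

$$\liminf_{n\to\infty}\|P-\widehat P\|_F>0\quad\text{almost surely.}$$

(b) *Suppose Condition 1 holds. For all $\sigma,R>0$ and $y\in\mathcal T$,*

$$\mathbb E\big[\,|P(\overline Y-x_0)|^2\,\big|\,N\big]\le R^2/N\qquad(N\ge1).$$

*For each sufficiently small $R$, there is $\varepsilon>0$ such that $\|P-\widehat P\|_F=O_{\mathbb P}(n^{-1/2})$ whenever $0<\sigma<\varepsilon$ and $|y-x_0|<\varepsilon$.*

*Proof.* (a) The drift is continuous, and its zero set has empty interior by Theorem 2. The first claim follows from the law of large numbers. Since $\widehat C$ commutes with $\widehat P$ and has operator norm at most $R^2$,

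$$\|\widehat CP-P\widehat C\|_F\le2R^2\|P-\widehat P\|_F.$$

The left side tends to $\|C_R(y)P-PC_R(y)\|_F$. This limit is continuous in $y$, and it does not vanish identically on any neighborhood of $\mathcal M$.

(b) Given $N$, the vectors $P(Y_i-x_0)=P(Y_i-y)$ of the selected samples are independent, centered, and bounded by $R$. This gives the first bound.

For $\sigma=0$, we have $R^{-2}C_R(x)\to P_x/(d+2)$ uniformly on $\mathcal M$ as $R\to0$. For small $R$, the spectrum of the tangent block thus lies strictly above that of the normal block. Also, the sphere of radius $R$ about $x$ is $\mu$-null, so $C_R$ is continuous in $(y,\sigma)$ at $(x,0)$. By compactness, the separation persists for small $\sigma$ and $|y-x_0|$.

The mixed block is zero by Theorem 2. Hence $P$ is exactly the leading spectral projector of $C_R(y)$. The central limit theorem and the Davis–Kahan theorem [5] finish the proof. ∎

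## 4. Examples: Testing the Hypotheses

### 4.1 Manifolds Without Drift

Orbits of isotropy representations of symmetric spaces have constant principal curvatures [2]. They include several common data models:

- round spheres and their products;
- rotation groups and connected Stiefel manifolds;
- Grassmannians, represented by projection matrices;
- the symmetric matrices with a prescribed spectrum.

The class also contains the inhomogeneous isoparametric hypersurfaces of spheres in [8], viewed in codimension two. On these the drift vanishes although no transitive group of Euclidean symmetries is available.

In contrast, a non-spherical ellipsoid or a torus of revolution in $\mathbb R^3$ has nonzero drift at an open dense set of centers. This holds for every sampling density, radius and positive noise level.

### 4.2 Noisy Centers and Noisy Samples Are Both Needed

Let $SO(3)$ act on the space $\mathbb R^7$ of spherical harmonics of degree three. Let $\mathcal M$ be the orbit of a zonal harmonic, sampled uniformly. This surface lies in a sphere about the origin and, by irreducibility, in no hyperplane.

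It does not have constant principal curvatures. Its normal spaces have dimension five, while symmetric $2\times2$ matrices form a space of dimension three. Hence $A_\xi=0$ for some $\xi\ne0$. If the principal curvatures were constant, parallel transport would preserve $A_\xi=0$ and so keep $\xi$ fixed in $\mathbb R^7$. Then $\mathcal M$ would lie in a hyperplane.

*Clean centers.* The stabilizer $SO(2)$ of $x\in\mathcal M$ splits $\mathbb R^7$ into inequivalent representations of weights $0,1,2,3$. The tangent space has weight one. Therefore $m_R(x)\in x+N_x$, and $C_R(x)$ commutes with $P_x$, for all $R$ and $\sigma$. Theorem 2 would be false if the centers were restricted to $\mathcal M$.

*Clean samples.* Take $\sigma=0$, and take $R$ so large that every ball centered in $\mathcal T$ contains $\mathcal M$. The center of mass is the origin, which lies in every affine normal space. The covariance is scalar by irreducibility. Theorem 2 would thus be false without noise.

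## 5. Discussion and Conclusion

### 5.1 Relation to Previously Established Results

The model of [11] diagonalizes all shape operators simultaneously. If this is possible at every point, the normal bundle is flat, and Condition 1 describes exactly the uniformly sampled compact isoparametric submanifolds. There is no conflict with [11], whose calculations concern the normal space at one point of symmetry.

The estimates of [4, 14] show that the errors are small when $\sigma$ is small. Theorem 2 and Remark 1 identify when the tangential error of a local average is identically zero. They also show that this cannot happen on one patch of a connected manifold alone.

### 5.2 Algorithmic Considerations

Each step of Algorithm 1 in [11] returns a least-squares intercept, which is an affine combination of centers of mass. Under Condition 1, all population iterates therefore remain in $x_0+N_{x_0}$, whatever the scales, curvature and noise. Only the normal displacement remains to be corrected.

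Our results have two limits. They give no uniform lower bound on the drift in terms of the distance from the rigid class. Also, invariance of the tangent space does not order the eigenvalues. Outside the regime of Corollary 1(b), PCA still needs a spectral separation condition such as that of [11].

# Appendix

Appendices A–C treat basic functions and settle the statements about the center of mass. Appendices D and E treat the covariance.

## A. Basic Functions and the Laplacian

The next result is related to Wang's work on transnormal functions [23]. It is also related to the fact that singular Riemannian foliations of spheres have basic mean curvature [1, 16]. The use of focal distances comes from that theory. Here no foliation is given, and analyticity takes its place.

**Proposition A.** *If $f$ is real analytic on $\mathbb R^D$ and basic over $\mathcal M'$, then so is $\Delta f$.*

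*Proof.* Let $\mathcal A$ be the vector space of real analytic functions on $\mathbb R^D$ that are basic over $\mathcal M'$.

*Step 1: gradients are parallel.* Let $\tau_s$ be normal parallel transport along a curve $x(s)$ in $\mathcal M'$. For $g\in\mathcal A$, the function $\xi\mapsto g(x(s)+\tau_s\xi)$ does not depend on $s$. By Lemma 1, $\nabla g(y(s))$ is therefore a parallel normal field for every parallel curve $y(s)$. Differentiating gives

$$
\nabla^2g(x+\xi)\,(I-A_\xi)v=-A_{\nabla g(x+\xi)}\,v\qquad(x\in\mathcal M',\ \xi\in N_x,\ v\in T_x).\tag{3}
$$

It also follows that $|\nabla f|^2\in\mathcal A$, and that $\Phi_\lambda=\mathrm{id}+\lambda\nabla f$ maps parallel curves to parallel curves. Hence $g\circ\Phi_\lambda\in\mathcal A$ for all $g\in\mathcal A$ and $\lambda\in\mathbb R$.

*Step 2: a countable exceptional set.* Define the subspace $H(y)=\{\nabla g(y):g\in\mathcal A\}$. Fix $y$ and put $\eta=\nabla f(y)$. We claim that

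$$B=\{\lambda\in\mathbb R:\eta\notin H(y+\lambda\eta)\}$$

is countable.

Choose functions in $\mathcal A$ whose gradients at $y$ form a basis of $H(y)$. The Gram determinant of their gradients at $y+\lambda\eta$ is analytic in $\lambda$ and nonzero at $\lambda=0$. So, outside a countable set of $\lambda$, we have $\dim H(y+\lambda\eta)\ge\dim H(y)$, and $S_\lambda=I+\lambda\nabla^2f(y)$ is invertible.

The chain rule for $g\circ\Phi_\lambda$ gives $S_\lambda H(y+\lambda\eta)\subset H(y)$. For these $\lambda$, the inclusion is an equality. Since

$$S_\lambda\eta=\nabla\big(f+\tfrac\lambda2|\nabla f|^2\big)(y)\in H(y),$$

we obtain $\eta\in H(y+\lambda\eta)$. This proves the claim.

*Step 3: the tangential eigenvalues are constant.* Let $y(s)=x(s)+\xi(s)$ be a parallel curve over $\mathcal M'$, starting at $y$, along which $I-A_{\xi(s)}$ is invertible. Put $\eta(s)=\nabla f(y(s))$. By (3), the Hessian of $f$ restricts on $T_{x(s)}$ to the symmetric operator

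$$W_s=-A_{\eta(s)}(I-A_{\xi(s)})^{-1}.$$

Let $\lambda\notin B$, and choose $g\in\mathcal A$ with $\nabla g(y+\lambda\eta)=\eta$. By Step 1, $\nabla g(y(s)+\lambda\eta(s))=\eta(s)$ for all $s$.

Suppose $(I-A_{\xi(s)}-\lambda A_{\eta(s)})v=0$. Formula (3) for $g$ gives $A_{\eta(s)}v=0$. Then $(I-A_{\xi(s)})v=0$, so $v=0$. Thus $I+\lambda W_s$ is invertible for every $s$.

The eigenvalues of $W_s$ consequently lie in the fixed countable set $\{0\}\cup\{-1/\lambda:\lambda\in B\}$. They vary continuously, so they are constant.

Finally, $\Delta f(y(s))$ is the sum of $\operatorname{tr}W_s$ and the Laplacian of the restriction of $f$ to $x(s)+N_{x(s)}$. The second term is constant by Step 1, because $\tau_s$ is an isometry. Hence $P_x\nabla\Delta f(x+\xi)=0$ whenever $I-A_\xi$ is invertible. By density, this holds for all $\xi$. ∎

## B. From One Kernel to the Geometry

**Proposition B.** *Let $\psi$ be a nonzero, finite, positive, rotation-invariant measure with compact support, possibly the point mass at $0$. If $U=\psi*u$ is basic over a nonempty open set $\mathcal M'$, then Condition 1 holds.*

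*Proof.* We may assume that $\mathcal M'$ is connected.

*Step 1: passage to all scales.* Define the bounded continuous function

$$S_y(\rho)=\int_{\mathcal M}\int_{S^{D-1}}e^{i\rho\,\theta\cdot(y-z)}\,d\theta\,d\mu(z).$$

Fourier inversion in polar coordinates gives

$$
\Delta^kU(y)=(2\pi)^{-D}\int_0^\infty(-\rho^2)^k\,\widehat\psi(\rho)\,e^{-\sigma^2\rho^2/2}\,S_y(\rho)\,\rho^{D-1}\,d\rho .
$$

Let $y$ and $y'$ lie on one parallel curve over $\mathcal M'$. By Proposition A, all even moments on $(0,\infty)$ of

$$\widehat\psi(\rho)\,e^{-\sigma^2\rho^2/2}\,\big(S_y(\rho)-S_{y'}(\rho)\big)\,\rho^{D-1}$$

vanish. The Gaussian factor allows us to integrate the cosine series term by term. The cosine transform of this function therefore vanishes, and so does the function.

Since $\widehat\psi$ is analytic and $\widehat\psi(0)>0$, we get $S_y=S_{y'}$. By Fourier inversion again, $G_t*\mu$ is basic over $\mathcal M'$ for every $t>0$. By uniqueness of Laplace transforms, $|X-y|^2$ and $|X-y'|^2$ have the same law.

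*Step 2: passage to the whole manifold.* We use moment polynomials, as in [12]. Fix $x_0\in\mathcal M'$ and let

$$Z=\big\{y\in\mathbb R^D:\mathbb E|X-y|^{2k}=\mathbb E|X-x_0|^{2k}\text{ for all }k\ge1\big\}.$$

This is a real algebraic set. It contains $\mathcal M'$, by Step 1 with $\xi=0$. For $y\in Z$, the bounded variables $|X-y|$ and $|X-x_0|$ have the same law. The support of that law contains $0$, so $y\in\mathcal M$. Thus $\mathcal M'\subset Z\subset\mathcal M$, and $\dim Z=d$.

A compact real algebraic set of dimension $d$ is triangulable and has a nonzero fundamental class in $H_d(\,\cdot\,;\mathbb Z/2)$ (Borel and Haefliger; see [3, §11.3]). On the other hand, duality in $\mathcal M$ gives

$$H^d(Z;\mathbb Z/2)\cong H_0(\mathcal M,\mathcal M\setminus Z;\mathbb Z/2).$$

Since $\mathcal M$ is connected, the right side is zero unless $Z=\mathcal M$. Hence $Z=\mathcal M$.

Locally, $\mathcal M$ is now the graph of a $C^\infty$ semialgebraic map. Such maps are analytic [3, §8.1]. The map

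$$(x,\xi)\mapsto P_x\nabla(G_t*\mu)(x+\xi)$$

is therefore analytic on the connected normal bundle. It vanishes over $\mathcal M'$, so $G_t*\mu$ is basic over all of $\mathcal M$.

*Step 3: the curvatures.* For $|\xi|$ below the reach, the function $z\mapsto\frac12|z-x-\xi|^2$ on $\mathcal M$ has its unique minimum at $x$, with Hessian $I-A_\xi>0$. Laplace's method, as in [4, 14], gives

$$
\lim_{t\to0}(2\pi t)^{(D-d)/2}\,e^{|\xi|^2/2t}\,(G_t*\mu)(x+\xi)=\frac{p(x)}{\sqrt{\det(I-A_\xi)}}.
$$

Parallel transport preserves $|\xi|$, so the right side is constant along parallel curves. Taking $\xi=0$ shows that $p$ is constant. For any parallel field, the polynomial $\det(I-\lambda A_{\xi(s)})$ is then independent of $s$ for small $\lambda$, and hence for all $\lambda$. The principal curvatures are therefore constant. (Compare the volume criterion of [9, Corollary 2.6].) ∎

## C. From the Geometry to All Kernels

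The following statement is close to the averaging theorem of [16]. We derive it from Theorem 1 and Proposition A.

**Proposition C.** *Under Condition 1, $K*\mu$ is basic for every continuous radial function $K$.*

*Proof.* Take $\mathcal L$, $\eta_0$ and $F$ from Theorem 1, and let $\phi=|F-F(\mathcal M)|^2$. This is a proper polynomial whose zero set is $\mathcal M$.

We first show that $\phi$ is basic for $\mathcal M$. Let $S\subset\mathcal L$ be the compact fiber over $x\in\mathcal M$. At $q\in S$, the differential of the submersion is the symmetric operator $I-A^{\mathcal L}_{\eta_0}$. Its range is $T_x$ and its kernel is $T_qS$. Hence

$$N_x=N_q\mathcal L\oplus T_qS.$$

Given $y\in x+N_x$, choose $q\in S$ nearest to $y$. The vector $y-q=(y-x)+\eta_0(q)$ lies in $N_x$ and is orthogonal to $T_qS$. So it lies in $N_q\mathcal L$. Lemma 1, applied to $\mathcal L$, gives $\nabla\phi(y)\in N_q\mathcal L\subset N_x$, as required.

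Now let $K$ be continuous, radial and compactly supported. By Pizzetti's mean value formula, the convolution of $K$ with a polynomial is a finite linear combination of that polynomial and its iterated Laplacians. By Proposition A, $K*(\chi\circ\phi)$ is basic for every polynomial $\chi$. By Weierstrass approximation, it is basic for every continuous $\chi$.

Apply this to the probability densities proportional to $(1/j-\phi)_+$. Along a subsequence, they converge weakly to a probability measure $\mu'$ on $\mathcal M$. Thus $K*\mu'$ is basic. Since $\mu'$ has compact support, the restriction on the support of $K$ can be dropped.

It remains to identify $\mu'$. The function $G_t*\mu'$ equals a constant $c(t)$ on $\mathcal M$. For continuous $f$ on $\mathcal M$, Fubini's theorem gives

$$c(t)\int f\,d\mathrm{vol}=\int\Big(\int G_t(x-z)f(x)\,d\mathrm{vol}(x)\Big)d\mu'(z).$$

After multiplication by $(2\pi t)^{(D-d)/2}$, the inner integral tends uniformly to $f(z)$ as $t\to0$. Hence $\mu'$ is proportional to volume, and $\mu'=\mu$. ∎

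## D. The Covariance in Codimension at Least Two

In Appendices D and E, we rescale so that $\sigma=1$. By analyticity, Condition 4 implies that $C_R(y)$ commutes with $P_x$ for every $y\in x+N_x$.

**Proposition D.** *If Condition 4 holds and $D-d\ge2$, then $U_2$ is basic over a nonempty open subset of $\mathcal M$.*

*Proof.* Consider pairs $(x,\omega)$, with $\omega\in N_x$ a unit vector, such that $x$ is the unique maximizer of $z\mapsto\omega\cdot z$ on $\mathcal M$ and is nondegenerate. These pairs form an open subset of the unit normal bundle. It is nonempty, since it contains $(x,x/|x|)$ when $x$ is farthest from the origin. Let $\mathcal M'$ be its projection to $\mathcal M$.

Fix such a pair and a vector $v\in T_x$, and translate $x$ to $0$. On $N_x$ define

$$g(\xi)=U_1(\xi),\qquad f(\xi)=\partial_vU_2(\xi).$$

We must show that $f=0$. By (1), the vanishing of the mixed block says that $U_0\,df=(\partial_vU_1)\,dg$ on $N_x$. Therefore, on the complexification $N_x^{\mathbb C}$,

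$$df\wedge dg=0.\tag{4}$$

Let $d\nu=\psi_1(w)\,G_1(z-w)\,dw\,d\mu(z)$. With the dot product extended bilinearly,

$$
g(\xi)=e^{-\xi\cdot\xi/2}L(\xi),\qquad L(\xi)=\int e^{\xi\cdot(z-w)}d\nu,\qquad f(\xi)=e^{-\xi\cdot\xi/2}\int(v\cdot w)\,e^{\xi\cdot(z-w)}d\nu .
$$

*Step 1: behavior in a sector.* On the support of $\nu$, the function

$$\varphi=(-\omega\cdot z)+(R+\omega\cdot w)$$

is a sum of two nonnegative terms. It vanishes only at $z=0$, $w=-R\omega$.

By the Morse lemma, $\mu\{-\omega\cdot z\le\epsilon\}\sim c_1\epsilon^{d/2}$. The integral of $\psi_1$ over the cap $\{R+\omega\cdot w\le\epsilon\}$ is asymptotic to $c_2\epsilon^{(D+3)/2}$. Since $G_1$ is positive and continuous,

$$\nu\{\varphi\le\epsilon\}\sim c\,\epsilon^a,\qquad a=(d+D+3)/2,\quad c>0.$$

Consequently, as $|s|\to\infty$ in the sector $|\arg s|\le\pi/3$,

$$\int e^{-s\varphi}d\nu=s\int_0^\infty e^{-s\epsilon}\,\nu\{\varphi\le\epsilon\}\,d\epsilon\sim c\,\Gamma(a+1)\,s^{-a}.$$

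Also, $v\cdot w\to0$ as $\varphi\to0$, so $\int|v\cdot w|\,e^{-(\operatorname{Re}s)\varphi}d\nu=o(|s|^{-a})$. In this sector we conclude that

$$
\frac{f(s\omega)}{g(s\omega)}\to0,\qquad -\log g(s\omega)=\frac{s^2}2-Rs+O(\log|s|),\tag{5}
$$

where the logarithm is the branch that is real for real $s$.

*Step 2: reduction to one variable.* Choose $\zeta_0$ large. For $\operatorname{Re}\zeta>\zeta_0$, the disc $|s-\sqrt{2\zeta}|\le2R$ lies far out in the sector. On its boundary, $|s^2/2-\zeta|\sim2R|s|$, while the remaining terms in (5) have size $(R+o(1))|s|$.

By Rouché's theorem, the equation $-\log g(s\omega)=\zeta$ has exactly one root $s(\zeta)$ in the disc. The root is simple and depends holomorphically on $\zeta$. Put

$$Q(\zeta)=(f/g)\big(s(\zeta)\,\omega\big).$$

Then $Q$ is holomorphic on the half-plane $\operatorname{Re}\zeta>\zeta_0$, and $Q(\zeta)\to0$ as $|\zeta|\to\infty$ there.

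Let $s_1$ be large and real, and put $\zeta_1=-\log g(s_1\omega)$. Since $\sqrt{2\zeta_1}=s_1-R+o(1)$, we have $s(\zeta_1)=s_1$. In particular, $dg\ne0$ at $s_1\omega$. By (4), $f/g$ is locally a holomorphic function of $-\log g$. Restricting to the line $\mathbb C\omega$ identifies that function, so

$$f/g=Q(-\log g)\qquad\text{near }s_1\omega\text{ in }N_x^{\mathbb C}.\tag{6}$$

*Step 3: a complex zero.* Let

$$\Omega=\big\{\xi\in N_x^{\mathbb C}:|\operatorname{Re}\xi|>r,\ |\operatorname{Im}\xi|<\tfrac12|\operatorname{Re}\xi|\big\}.$$

This set is connected because $\dim N_x\ge2$. Since $|L(\xi)|\le Ce^{C|\operatorname{Re}\xi|}$, we can choose $r$ so that $|g|<e^{-\zeta_0}$ on $\Omega$. We claim that $g$ has a zero in $\Omega$.

Otherwise, the functions $j^{-1}\log|L(j\xi)|$, $j\ge1$, are harmonic on $\Omega$ and locally uniformly bounded above. At real points they converge to

$$h(\xi)+R|\xi|,\qquad\text{where } h(\xi)=\max_{z\in\mathcal M}\xi\cdot z.$$

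By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function. Thus $h$ is real analytic on the connected set $\{\xi\in N_x:|\xi|>r\}$.

But $h=0$ on an open cone about $\omega$, by the choice of $(x,\omega)$. So $h=0$ on all of $N_x$. This puts the compact $d$-manifold $\mathcal M$ inside the $d$-plane $T_x$, which is impossible.

*Step 4: continuation around the zero.* Take $s_1>r$. Choose a complex line through a zero of $g$ in $\Omega$ on which $g$ is not identically zero. Along a small circle about the zero in this line, $g$ has winding number $k\ge1$. Since $\Omega\setminus\{g=0\}$ is connected, we can join the circle to $s_1\omega$ and obtain a loop.

Along the loop, $-\log g$ stays in the domain of $Q$, so (6) continues analytically. The left side of (6) is single-valued. Therefore $Q(\zeta-2\pi ik)=Q(\zeta)$ near $\zeta_1$, and hence on the whole half-plane.

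Since $Q$ is periodic and tends to zero along vertical lines, $Q=0$. By (6), $f=0$. Lemma 1 completes the proof. ∎

## E. The Covariance on Hypersurfaces

**Proposition E.** *If Condition 4 holds and $D=d+1$, then $\mathcal M$ is a round sphere and $p$ is constant.*

The proof occupies the three subsections below.

### E.1 Distant Centers

Let $y=r\omega$ with $|\omega|=1$. Write a point of the ball about $y$ as $y+w$, where $w=(t-R)\omega+\ell$ and $\ell\perp\omega$. The ball is described by $t^2+|\ell|^2\le2Rt$.

The conditional density of $w$ is proportional to $e^{-rt+V_y(w)}$, where

$$V_y(w)=-\tfrac12|w|^2+\log\int e^{(y+w)\cdot z-|z|^2/2}\,d\mu(z).$$

On the ball, $|\nabla V_y|\le R+\max_{\mathcal M}|z|$. Let $r\to\infty$. By dominated convergence, all moments of $(rt,\sqrt r\,\ell)$ converge, uniformly in $\omega$, to those of a pair $(\Theta,\Lambda)$ with density proportional to

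$$e^{-\Theta}\,\mathbf 1\{|\Lambda|^2\le2R\Theta\}.$$

Here $\Theta$ has the Gamma law of shape $(D+1)/2$, and $\mathbb E[\Lambda_1^2\mid\Theta]=2R\Theta/(D+1)$. It follows that

$$
r\,C_R(r\omega)=R\,(I-\omega\omega^T)+o(1),\qquad \operatorname{Cov}(\Theta,\Lambda_1^2)>0.\tag{7}
$$

### E.2 The Manifold Is a Sphere

Let $\mathbf n_x$ be the inward unit normal, and consider the proper map $\mathcal E(x,s)=x+s\mathbf n_x$ on $\mathcal M\times\mathbb R$. By hypothesis, $\mathbf n_x$ is an eigenvector of $C_R(\mathcal E(x,s))$. Call its eigenvalue $\lambda(x,s)$.

By (7), there is $s_0$ such that $\lambda(x,s)$ is simple whenever $|s|\ge s_0$. The derivative of the characteristic polynomial, evaluated at $\lambda(x,s)$, is analytic in $s$. Hence

$$\text{for each }x,\text{ the eigenvalue }\lambda(x,s)\text{ is simple for all but finitely many }s.\tag{8}$$

*All principal curvatures exceed $1/s_0$.* Suppose $A_{\mathbf n_x}v=v/s$ with $v\ne0$. Then $d\mathcal E(v,0)=0$. Differentiating $C_R\mathbf n=\lambda\mathbf n$ in this direction and taking tangential parts gives $C_Rv=\lambda v$. So $\lambda(x,s)$ is multiple, and $|s|<s_0$.

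Thus every nonzero principal curvature has absolute value above $1/s_0$. All principal curvatures are positive at a point farthest from the origin. The claim follows by continuity and connectedness.

*The map $\mathcal E$ has no folds.* A fold is a point near which the map has the form $(a_1,\dots,a_D)\mapsto(a_1^2,a_2,\dots,a_D)$ in suitable coordinates. Near a fold, each noncritical $(x,s)$ has a distinct nearby partner $(x',s')$ with the same image.

The normals $\mathbf n_x$ and $\mathbf n_{x'}$ are close. They are unequal, since otherwise $x'-x$ would be normal at $x$, forcing $x'=x$ and $s'=s$. Eigenvectors of a symmetric matrix that are neither parallel nor orthogonal share an eigenvalue. So $\lambda(x,s)$ is multiple on an open set, contrary to (8).

*The critical values do not separate space.* At a critical point of corank one, $1/s$ is a simple principal curvature $\kappa(x)$. The critical set is locally the hypersurface $\Sigma=\{s=1/\kappa(x)\}$, on which the Jacobian vanishes to first order. Such a point is a fold unless the kernel of $d\mathcal E$ is tangent to $\Sigma$. Therefore $\mathcal E|_\Sigma$ has rank at most $D-2$.

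If $d=1$, this says that $\kappa'=0$, so $\mathcal M$ is a circle. Assume from now on that $d\ge2$.

At all other critical points, $\mathcal E$ itself has rank at most $D-2$. A $C^\infty$ map sends the set where its rank is at most $k$ to a set of Hausdorff dimension at most $k$ [6, 3.4.3]. The critical values of $\mathcal E$ thus form a closed set of dimension at most $D-2$, whose complement is connected. By properness, all regular values have the same number of preimages.

*Counting the preimages.* The preimages of $y$ correspond to the critical points of the squared distance from $y$ on $\mathcal M$. For distant $y$, each has $|s|>s_0$, so its Hessian, proportional to $I-sA_{\mathbf n_x}$, is definite. On a closed connected manifold of dimension at least two, a Morse function with only maxima and minima has exactly two critical points. Every regular value therefore has two preimages.

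If some $x$ had two distinct principal curvatures, a suitable point on its normal line would have $x$ as a nondegenerate saddle of the squared distance. A nearby regular value would then have at least three preimages. Thus $\mathcal M$ is totally umbilical, and it is a round sphere.

### E.3 The Density Is Constant

Center the sphere at $0$, and let $a$ be its radius. Let $\mathbb E_v$ denote expectation for the law on $\mathcal M$ with density proportional to $e^{v\cdot z}$. Put $b(v)=\mathbb E_v[p(z)]$ and $\bar z=\mathbb E_v z$.

Then $u$ is proportional to $b\,u_0$, where $u_0$ is the noisy density under uniform sampling. The function $b$ is bounded above and away from zero, and $b(r\omega)\to p(a\omega)$ as $r\to\infty$. Since $\mathbb E_v|z-\bar z|^2=O(1/|v|)$,

$$
\nabla b=\mathbb E_v[(p-b)(z-\bar z)]=O(|v|^{-1/2}),\qquad \nabla^2b=\mathbb E_v[(p-b)(z-\bar z)(z-\bar z)^T]=O(|v|^{-1}).
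$$

Use the coordinates of Section E.1 and expand about $v_0=(r-R)\omega$. Because $t^2+|\ell|^2\le2Rt$,

$$
W:=\frac{b(y+w)}{b(v_0)}=1+\alpha t+\beta\cdot\ell+O(t/r),
$$

where $\nabla\log b(v_0)=\alpha\omega+\beta$ with $\beta\perp\omega$.

Let $\langle\cdot\rangle$ denote the conditional expectation on the ball under $u_0$. This law is invariant under orthogonal transformations of $\ell$. The vanishing of the mixed block of $C_R(y)$ reads

$$\langle W\rangle\langle t\ell W\rangle=\langle tW\rangle\langle\ell W\rangle.$$

By this symmetry and Section E.1, we have, uniformly in $\omega$,

$$
\begin{aligned}
\langle W\rangle&=1+o(1), &\langle t\ell W\rangle&=r^{-2}\big(\mathbb E[\Theta\Lambda_1^2]+o(1)\big)\beta+O(r^{-7/2}),\\
\langle tW\rangle&=r^{-1}\big(\mathbb E\Theta+o(1)\big), &\langle\ell W\rangle&=r^{-1}\big(\mathbb E\Lambda_1^2+o(1)\big)\beta+O(r^{-5/2}).
\end{aligned}
$$

Hence $\big(\operatorname{Cov}(\Theta,\Lambda_1^2)+o(1)\big)\beta=O(r^{-3/2})$. By (7), $\beta=O(r^{-3/2})$.

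The function $\omega\mapsto b((r-R)\omega)$ therefore has gradient $O(r^{-1/2})$ on the unit sphere. Its limit $p(a\omega)$ is constant. This proves Proposition E and completes the proof of Theorem 2. ∎
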